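# The price of unknown anisotropy under every monotone loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal is observed in Gaussian white noise of level $\varepsilon$ in dimension $d\ge2$. It lies in an anisotropic Hölder ball with known effective smoothness $\gamma$ and bounded smoothness indices, but its anisotropy is unknown. Klutchnikoff proved that estimation at a point then costs a power of $\ln\ln(1/\varepsilon)$. We determine how far this cost can be reduced by changing the loss. For every monotone seminorm we find the minimax risk, up to constants that depend neither on the seminorm nor on $\varepsilon$. It is the expected maximum of the seminorms of explicit independent random step functions. No monotone loss has a price of larger order than the pointwise one. For the $L_p$ loss ($p<\infty$) averaged over $n$ well separated points, the price disappears exactly when $n\gtrsim(\ln\ln 1/\varepsilon)^{\max(1,\,p\gamma/(2\gamma+1))}$.

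## 1 Introduction

### 1.1 Statistical model

Let $d\ge2$ and $\mathbb I=[0,1)^d$. We observe
$$X_\varepsilon(du)=f(u)\,du+\varepsilon W(du),\qquad u\in\mathbb I,$$
where $W$ is a standard Gaussian white noise and $0<\varepsilon<1$.

Fix $L>0$ and $b\in(0,\infty)^d$. For $\beta\in\prod_i(0,b_i]$, let $l_i$ be the largest integer smaller than $\beta_i$. A function $f$ belongs to $H(\beta)$ if, for each $i$:

- $|\partial_i^lf|\le L$ for $0\le l\le l_i$;
- as a function of $x_i$, $\partial_i^{l_i}f$ is Hölder with exponent $\beta_i-l_i$ and constant $L$.

The effective smoothness is given by $1/\bar\beta=\sum_i1/\beta_i$. We fix $0<\gamma<\bar b$ and put
$$\mathcal B(\gamma)=\{\beta\in\textstyle\prod_i(0,b_i]:\bar\beta=\gamma\},\qquad \Sigma(A)=\bigcup_{\beta\in A}H(\beta)\quad\text{for }A\subset\mathcal B(\gamma).$$

A *monotone seminorm* is a finite seminorm on the bounded Borel functions on $\mathbb I$ such that $|u|\le|v|$ implies $\|u\|\le\|v\|$. Examples are $|u(t)|$, the norms of $L_p(\mu)$, suprema over subsets, and mixed or Orlicz norms. For $q\ge1$, the minimax risk is
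$$R_q(A)=\inf_{\tilde f}\sup_{f\in\Sigma(A)}\big(\mathbf E_f\|\tilde f-f\|^q\big)^{1/q}.$$

### 1.2 Our goal

Write $\vartheta=\gamma/(2\gamma+1)$, $\ell=\ln\ln(1/\varepsilon)$ and $\eta=(\varepsilon^2\ell)^\vartheta$. Under the loss $|u(t)|$, the minimax rate on each $H(\beta)$ is $\varepsilon^{2\vartheta}$. Klutchnikoff [7] proved that on their union it is $\eta$; see also [5, Section 4.3]. In contrast, unknown anisotropy does not change the rate for the Lebesgue $L_p$ norms [8] or the uniform norm [2].

We ask what happens between these extremes. How much averaging in the loss removes the factor $\ell^\vartheta$? Can some other loss make the price larger?

### 1.3 Result

Let $m=\lceil 2\log_2(1/\varepsilon)/(2\gamma+1)\rceil$ and $\psi=2^{-\gamma m}\asymp\varepsilon^{2\vartheta}$. For $0\le j\le m$, put
$$\lambda_j=2^{(2\gamma+1)j},\qquad a_j=\psi2^{\gamma j}=\psi\lambda_j^\vartheta,\qquad k_i(\beta,j)=\lfloor(m-j)\gamma/\beta_i\rfloor .$$
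The *$\beta$-cells of level $j$* are the dyadic boxes in $\mathbb I$ with sides $2^{-k_i(\beta,j)}$. These partitions are nested. Cells of different levels are regarded as distinct, even if they coincide as sets. For a cell $Q$ of level $j$ we write $a_Q=a_j$ and $\lambda_Q=\lambda_j$. Then
$$2^{-(2\gamma+1)}\varepsilon^2\lambda_Q\le a_Q^2|Q|\le2^d\varepsilon^2\lambda_Q. \tag{1}$$

For a family $\mathcal F$ of cells, define its step function and its cost by
$$[\mathcal F]=\max_{Q\in\mathcal F}a_Q\mathbf 1_Q,\qquad\lambda(\mathcal F)=\sum_{Q\in\mathcal F}\lambda_Q,$$
with $[\emptyset]=0$. We use two objects built from these.

- $Z_\beta=[\mathcal F]$, where $\mathcal F$ contains each $\beta$-cell $Q$ independently with probability $e^{-\lambda_Q}$. The functions $Z_\beta$ for different $\beta$ are independent.
- $\omega_\beta(s)$ is the maximum of $\|[\mathcal F]\|$ over families of $\beta$-cells of cost at most $s$.

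Finally, let $\mathcal G$ be any maximal subset of $A$ whose points are at mutual distance at least $1$ for
$$\operatorname{dist}(\beta,\beta')=m\gamma\max_i|1/\beta_i-1/\beta_i'|.$$
Put
$$\rho=\mathbf E\max_{\beta\in\mathcal G}\|Z_\beta\|,\qquad\Gamma=\max_{\emptyset\ne G\subset\mathcal G}\ \min_{\beta\in G}\omega_\beta(1+\ln|G|).$$

**Theorem 1.** *There is $C=C(d,b,\gamma,L,q)$ with the following property. For every $\varepsilon\in(0,1)$, every nonempty $A\subset\mathcal B(\gamma)$ and every monotone seminorm, the estimator $\hat f$ of Section 2 satisfies*
$$\sup_{f\in\Sigma(A)}\big(\mathbf E_f\|\hat f-f\|^q\big)^{1/q}\le C\rho,\tag{U.B.}$$
*and*
$$\inf_{\tilde f}\sup_{f\in\Sigma(A)}\mathbf E_f\|\tilde f-f\|\ge\rho/C.\tag{L.B.}$$
*Moreover, with the same uniformity,*
$$\rho\asymp\max_{\beta\in\mathcal G}\mathbf E\|Z_\beta\|+\Gamma.\tag{2}$$

Taking $A=\{\beta\}$ shows that the minimax risk on $H(\beta)$ is of order $\mathbf E\|Z_\beta\|$. The price of unknown anisotropy is therefore the price of exchanging a maximum and an expectation.

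In the corollaries, $R=R_q(\mathcal B(\gamma))$, $\varepsilon$ is small enough and $1\le p<\infty$. The constants may depend on $p$.

**Corollary 1 (the pointwise loss is the worst).** *For every monotone seminorm,*
$$R\le C\Big(\sup_{\beta\in\mathcal B(\gamma)} R_q(\{\beta\})+\eta\|\mathbf 1\|\Big)\le C'\ell^\vartheta\sup_{\beta\in\mathcal B(\gamma)} R_q(\{\beta\}).$$

For the norm of $L_p(\mu)$, with $\mu$ any probability measure on $\mathbb I$, the risk on each $H(\beta)$ is of order $\psi$. The risk on the union does depend on $\mu$.

**Corollary 2 ($n$ points).** *If $\mu$ is carried by $n$ points, then*
$$R\gtrsim\psi+\eta\,n^{-\min(\vartheta,1/p)}.$$
*This order is attained if $\mu$ is uniform and the points are at mutual distance at least $1/\ln(1/\varepsilon)$. In that case $R\asymp\psi$ if and only if $n\gtrsim\ell^{\max(1,p\vartheta)}$.*

**Corollary 3 (a shrinking cube).** *Suppose that $d\gamma<\min_ib_i$. Let $\mu$ be uniform on a cube $U\subset\mathbb I$, and let $v=\varepsilon^{2/(2\gamma+1)}$. Then, uniformly in $U$,*
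$$R\asymp\psi\,\min\big\{\ell,\ \ln\ln(e^e+v/|U|)\big\}^\vartheta .$$

**Corollary 4 (a fixed measure).** *Let $\mu$ be fixed, and allow the constants to depend on it. If $\mu$ has an atom, then $R\asymp\eta$; otherwise $R=o(\eta)$. If all balls of small radius $r$ have mass $O((\ln\ln1/r)^{-\kappa})$ with $\kappa=\max(1,p\vartheta)$, then $R\asymp\psi$. For every smaller $\kappa>0$, some measure satisfies this mass condition and has $R/\psi\to\infty$.*

**Remark 1.** The case $n=1$ of Corollary 2 is the theorem of [7]. The closest earlier study of intermediate losses that we know is by Cai and Low [4]. It treats the squared error over a shrinking interval in dimension one, with unknown smoothness. Serdyukova [11] studies the price of an unknown orientation, under pointwise loss. Theorem 1 covers all monotone losses, with uniform constants.

**Remark 2.** We borrow several ideas. Comparing two bandwidths through a third one comes from [6, 7]. Minimizing a multiscale criterion of the residual goes back to Nemirovski [9]. Lemma 1 adapts the splitting proof of the van den Berg–Kesten inequality [1]. The mixture in Section 4.3 B extends the one in [7].

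We do not obtain sharp constants. Our estimator depends on the loss, and we make no claim about its computational cost.

## 2 Procedure

### 2.1 Collection of local averages

Fix an integer $r_0\ge\max_ib_i$. For a dyadic box $S=\prod_i[o_i,o_i+h_i)$ and $\nu\in\{0,\dots,r_0\}^d$, put
$$e_{S,\nu}(x)=|S|^{-1}\mathbf 1_S(x)\prod_i\Big(\frac{x_i-o_i}{h_i}\Big)^{\nu_i}.$$
This function is nonnegative, and it satisfies $\int e_{S,\nu}\le1$ and $\int e_{S,\nu}^2\le1/|S|$.

For $\beta,\beta'\in\mathcal G$, possibly equal, the *$(\beta,\beta')$-cells of level $j$* are the dyadic boxes with sides $2^{-\min(k_i(\beta,j),\,k_i(\beta',j))}$. These partitions are again nested. Each $(\beta,\beta')$-cell is a union of $\beta$-cells of the same level, and also a union of $\beta'$-cells of that level. We extend the notations $a_S$, $\lambda_S$ and $[\mathcal F]$ to these cells.

### 2.2 Notations

An *index* is a quadruple $\iota=(\beta,\beta',\nu,\pm)$. Let $K=1+2^{\gamma+3/2}$. For a bounded function $g$, let $\mathcal F_\iota(g)$ be the family of $(\beta,\beta')$-cells $S$ such that
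$$\pm\int e_{S,\nu}(u)\,\big(X_\varepsilon(du)-g(u)\,du\big)>Ka_S.$$
Put $T(g)=\max_\iota\|[\mathcal F_\iota(g)]\|$.

Two elementary facts will be used repeatedly. First, removing from a family every cell contained in one of its cells of higher level leaves disjoint cells and the same step function.

Second, suppose that $\mathcal F$ consists of disjoint cells, and that a random family $\mathcal F'$ contains each of them with probability at least $\tau$. Monotonicity and Jensen's inequality give
$$\mathbf E\|[\mathcal F']\|\ge\tau\|[\mathcal F]\|.\tag{3}$$
Applied to the partition of level $0$, this yields
$$\psi\|\mathbf 1\|\le e\,\mathbf E\|Z_\beta\|.\tag{4}$$

### 2.3 Definition of our procedure

The class $\Sigma(A)$ is bounded and equicontinuous, because $\beta_i\ge\gamma$. It therefore contains a finite $\psi$-net for the uniform norm. The estimator $\hat f$ is the first minimizer of $T$ in a fixed enumeration of this net.

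## 3 Proof of (U.B.)

### 3.1 Method

We bound the error by step functions that depend only on the noise, and then compare them with the $Z_\beta$. This gives
$$\sup_{f\in\Sigma(A)}\mathbf E_f\|\hat f-f\|^q\le C\,\mathbf E\max_{\beta\in\mathcal G}\|Z_\beta\|^q.\tag{5}$$
Section 4.4 shows that the right side is at most $C\rho^q$, which completes (U.B.). Throughout, $C$ and $c$ denote positive constants depending only on $(d,b,\gamma,L,q)$.

### 3.2 Notations

Let $\mathcal N_\iota$ be the family of $(\beta,\beta')$-cells $S$ such that $\pm\varepsilon\int e_{S,\nu}\,dW>(K-1)a_S$. Put
$$T_0=\max_\iota\|[\mathcal N_\iota]\|,\qquad P_\beta(x)=\mathbf P(\|Z_\beta\|>x).$$

**Lemma 1.** *For every index $\iota=(\beta,\beta',\nu,\pm)$ and every $x\ge0$,*
$$\mathbf P(\|[\mathcal N_\iota]\|>x)\le P_\beta(x)P_{\beta'}(x).$$

The proof is in Appendix A.

Let $\Pi_k$ be the $L_2$ projection on functions that are polynomials, of degree at most $r_0$ in each variable, on each dyadic box with sides $2^{-k_i}$. It is a product of one-dimensional projections that are uniformly bounded for the uniform norm. Moreover $\Pi_k\Pi_{k'}=\Pi_{k\wedge k'}$. On each box $S$ of the partition,
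$$|\Pi_kh|\le C\max_\nu|\langle h,e_{S,\nu}\rangle|.\tag{6}$$

Let $g\in H(\beta^*)$ with $\beta^*\in A$, and attach to $g$ a point $\beta\in\mathcal G$ with $\operatorname{dist}(\beta,\beta^*)<1$. Then $k_i(\beta,j)\ge(m-j)\gamma/\beta^*_i-2$. Taylor's formula in each variable gives, for $0\le j\le m$,
$$\|g-\Pi_{k(\beta,j)}g\|_\infty\le C\sum_i2^{-k_i(\beta,j)\beta^*_i}\le Ca_j.\tag{7}$$

### 3.3 Proof

Let $f_0$ be an element of the net with $\|f-f_0\|_\infty\le\psi$. Since $\psi\le a_S$, we have $\mathcal F_\iota(f_0)\subset\mathcal N_\iota$. Hence $T(\hat f)\le T(f_0)\le T_0$.

Put $h=f_0-\hat f$, and let $\beta,\beta'\in\mathcal G$ be attached to $f_0$ and $\hat f$. Let $V$ be the pointwise maximum of $\psi$ and of the functions $[\mathcal F_\iota(f_0)]$ and $[\mathcal F_\iota(\hat f)]$. Here $\iota$ runs over the indices whose pair is $(\beta,\beta)$, $(\beta',\beta')$ or $(\beta,\beta')$. The number of these functions is bounded, so
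$$\|V\|\le\psi\|\mathbf 1\|+CT_0 .$$

We claim that $|h|\le CV$. Fix $x$, and write $V(x)=a_j$.

If $j=m$, then $V(x)=1$ and $|h(x)|\le2L$. Suppose that $j<m$. The three cells $S$ of level $j+1$ containing $x$ belong to none of the families above. Therefore $|\langle h,e_{S,\nu}\rangle|\le2Ka_{j+1}$ for every $\nu$. With $\Pi=\Pi_{k(\beta,j+1)}$ and $\Pi'=\Pi_{k(\beta',j+1)}$, we have
$$h=(I-\Pi)(I-\Pi')h+\Pi h+\Pi'h-\Pi\Pi'h.$$
The first term is bounded by $Ca_{j+1}$, by (7) and because the projections commute. The other three are bounded by $Ca_{j+1}$ at $x$, by (6). This proves the claim, and so
$$\|\hat f-f\|\le C(\psi\|\mathbf 1\|+T_0).$$

Put $\Phi(x)=\sum_{\beta\in\mathcal G}P_\beta(x)$. Lemma 1 and the independence of the $Z_\beta$ give
$$\mathbf P(T_0>x)\le\min(1,C\Phi(x)^2)\le C\big(1-e^{-\Phi(x)}\big)\le C\,\mathbf P\Big(\max_{\beta\in\mathcal G}\|Z_\beta\|>x\Big).$$
Integrating and using (4), we obtain (5).

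## 4 Proof of (L.B.)

### 4.1 Method

Let $\mathcal X_\beta$ contain each $\beta$-cell $Q$ independently with probability $e^{-\lambda_Q/4}$. Put
$$\zeta_\beta=\mathbf E\|[\mathcal X_\beta]\|\ge\mathbf E\|Z_\beta\|.$$

**Lemma 2.** *For $s\ge1$ we have $\omega_\beta(2s)\le C\omega_\beta(s)$. Moreover,*
$$\Big(\mathbf E\max_{\beta\in\mathcal G}\|Z_\beta\|^q\Big)^{1/q}\le C\Big(\max_{\beta\in\mathcal G}\zeta_\beta+\Gamma\Big).$$

The proof is in Appendix B. It remains to bound $\zeta_\beta$ and $\Gamma$ by the minimax risk. For $\zeta_\beta$ we use a random field of bumps of many sizes. For $\Gamma$ we use a mixture over the anisotropy.

### 4.2 Notations

For a cell $Q$, let $Q^*$ be the union of the $3^d$ translates of $Q$ by at most one step in each direction. A family is *separated* if the sets $Q^*$ are disjoint.

Fix a smooth $\phi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. If $Q$ has centre $z$ and sides $h_i$, put $\phi_Q(x)=\prod_i\phi((x_i-z_i)/h_i)$. For a separated family $\mathcal F$ of $\beta$-cells, put
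$$f_{\mathcal F}=c_0\sum_{Q\in\mathcal F}a_Q\phi_Q .$$

We have $a_Q\le h_i^{\beta_i}\le1$. Hence each $a_Q\phi_Q$ satisfies the conditions defining $H(\beta)$ with a constant $C$ in place of $L$. The supports are disjoint, so the sum satisfies them with $2C$. Using (1), we can fix $c_0>0$ so small that
$$f_{\mathcal F}\in H(\beta),\qquad f_{\mathcal F}\ge c_0[\mathcal F],\qquad\|c_0a_Q\phi_Q\|_2^2\le\varepsilon^2\lambda_Q/4.\tag{8}$$

Choose an integer $J\geq 1$ such that
$$5^d2^{-\gamma J}\le\tfrac12,\qquad5^d\sum_{j\ge J}e^{-\lambda_j/8}\le\tfrac12.$$
The *colour* of a cell consists of its level modulo $J$ and its position in its grid modulo $3$. There are $J3^d$ colours.

For a family $\mathcal F$ and a colour $\chi$, let $\mathcal F^\chi$ consist of the cells $Q\in\mathcal F$ of colour $\chi$ for which $Q^*$ meets no $Q'^*$ with $Q'\in\mathcal F$ of colour $\chi$ and of higher level. This family is separated. For $\sigma\in\mathbb Z^d$, let $\mathcal F+\sigma$ be obtained by moving each cell by $\sigma$ steps in its own grid and discarding those that leave $\mathbb I$.

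**Lemma 3.** *For every family $\mathcal F$ of $\beta$-cells,*
$$[\mathcal F]\le\sum_\chi[\mathcal F^\chi]+2^{-\gamma J}\sum_{\sigma\in\{-2,\dots,2\}^d}[\mathcal F+\sigma].$$
*For a given cell $Q$, at most $5^d$ cells $Q'$ of each higher level have $Q'^*\cap Q^*\ne\emptyset$.*

The proof is in Appendix C.

### 4.3 Proof

**A) We show that $\zeta_\beta\le CR_1(\{\beta\})$.**

Write $\mathcal X=\mathcal X_\beta$. Each $\mathcal X+\sigma$ is stochastically contained in $\mathcal X$. By Lemma 3 and the choice of $J$, some colour $\chi$ satisfies
$$\mathbf E\|[\mathcal X^\chi]\|\ge\zeta_\beta/(2J3^d).$$

Let $\pi_Q=e^{-\lambda_Q/8}$. We generate $\mathcal X$ in two stages. First, $\mathcal D$ contains each cell independently with probability $\pi_Q$. Then $\mathcal X$ retains each cell of $\mathcal D$ independently with probability $\pi_Q$.

Given $\mathcal X$, a cell $Q'\notin\mathcal X$ belongs to $\mathcal D$ with probability at most $\pi_{Q'}$. A cell of $\mathcal X^\chi$ can be excluded from $\mathcal D^\chi$ only by such a cell, of level at least $J$. By Lemma 3 and the choice of $J$, this has conditional probability at most $1/2$. So (3) gives
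$$\mathbf E\|[\mathcal X\cap\mathcal D^\chi]\|\ge\zeta_\beta/(4J3^d).\tag{9}$$

Now condition on $\mathcal D$, and use the signal $f=f_{\mathcal X\cap\mathcal D^\chi}$ as a prior. The bumps have disjoint supports, so the problem splits into independent two-point problems, one for each $Q\in\mathcal D^\chi$. Draw $f'$ from the posterior, independently of $f$ given the data. The pairs $(f,X_\varepsilon)$ and $(f',X_\varepsilon)$ have the same law. Hence every estimator satisfies
$$\mathbf E\|f-f'\|\le2\sup_{g\in H(\beta)}\mathbf E_g\|\tilde f-g\|.\tag{10}$$

Let $\Delta$ be the family of cells on which the two draws disagree. Its cells are included independently. Fix $Q$, write $\pi=\pi_Q$, and let $p_0,p_1$ be the densities in the corresponding two-point problem. Then
$$\mathbf P(Q\in\Delta)=2\int\frac{\pi p_1(1-\pi)p_0}{\pi p_1+(1-\pi)p_0}\ge\int\min\big(\pi p_1,(1-\pi)p_0\big)\ge\pi(1-\pi)\,\mathbf P_1(\pi p_1\le p_0).$$
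By (8), the median of $\ln(p_1/p_0)$ under $\mathbf P_1$ is at most $\lambda_Q/8=\ln(1/\pi)$. Thus $\mathbf P(Q\in\Delta)\ge\tau\pi_Q$, where $\tau=(1-e^{-1/8})/2$.

It follows that $\Delta$ stochastically contains an independent thinning of $\mathcal X\cap\mathcal D^\chi$ with retention probability $\tau$. Since $|f-f'|\ge c_0[\Delta]$, inequality (3) gives
$$\mathbf E\big(\|f-f'\|\mid\mathcal D\big)\ge c_0\tau\,\mathbf E\big(\|[\mathcal X\cap\mathcal D^\chi]\|\mid\mathcal D\big).$$
Averaging over $\mathcal D$ and using (9) and (10) proves A.

**B) We show that $\Gamma\le CR_1(A)$.**

Let $G$ attain the maximum defining $\Gamma$. Put $N=|G|$ and $s=1+\ln N$. Let $N_0$ be a constant to be chosen below. If $N\le N_0$, then $\Gamma\le\psi s^\vartheta\|\mathbf 1\|\le C\psi\|\mathbf 1\|$, and we conclude by (4) and A.

Suppose that $N>N_0$. For each $\beta\in G$, apply Lemma 3 to a family attaining $\omega_\beta(s)$. Its shifts also have cost at most $s$. We obtain a separated family $\mathcal F_\beta$ with
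$$\lambda(\mathcal F_\beta)\le s,\qquad\|[\mathcal F_\beta]\|\ge\Gamma/(2J3^d).$$
By (8), the function $f_\beta=f_{\mathcal F_\beta}$ belongs to $H(\beta)$ and satisfies $\|f_\beta\|\ge c\Gamma$ and $\|f_\beta\|_2^2\le\varepsilon^2s/4$.

Let $Q\in\mathcal F_\beta$ and $Q'\in\mathcal F_{\beta'}$ have sides $2^{-k_i}$ and $2^{-k'_i}$. Their levels are at most $\log_2s$. Hence
$$\|k-k'\|_1\ge\operatorname{dist}(\beta,\beta')-2\log_2s-2.$$
Also $|Q^*\cap Q'^*|\le3^d(|Q||Q'|)^{1/2}2^{-\|k-k'\|_1/2}$. Using (1) and $\sum_{Q\in\mathcal F_\beta}\sqrt{\lambda_Q}\le s$, we get
$$\langle f_\beta,f_{\beta'}\rangle\le C\varepsilon^2s^32^{-\operatorname{dist}(\beta,\beta')/2}.$$
This is at most $C\varepsilon^2/s$ when the distance exceeds $8\log_2s$. For each $\beta$, at most $(16\log_2s+1)^d$ points of $G$ are closer than that.

Let $\bar{\mathbf P}=N^{-1}\sum_{\beta\in G}\mathbf P_{f_\beta}$. Then
$$\mathbf E_0\Big(\frac{d\bar{\mathbf P}}{d\mathbf P_0}\Big)^2=\frac1{N^2}\sum_{\beta,\beta'}e^{\langle f_\beta,f_{\beta'}\rangle/\varepsilon^2}\le e^{C/s}+\frac{(16\log_2s+1)^d(eN)^{1/4}}N.$$
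Choose $N_0$ so that the right side is at most $2$ for $N>N_0$. The total variation distance between $\bar{\mathbf P}$ and $\mathbf P_0$ is then at most $1/2$. With $x=\frac12\min_\beta\|f_\beta\|$, every estimator satisfies
$$\mathbf P_0(\|\tilde f\|\ge x)+\bar{\mathbf P}(\|\tilde f\|<x)\ge\tfrac12 .$$
Its maximal risk is therefore at least $x/4\ge c\Gamma$. This proves B.

### 4.4 Conclusion

Put $\rho^*=\max_{\mathcal G}\zeta_\beta+\Gamma$. Lemma 2, steps A and B, and (5) with $q=1$ give
$$\rho\le\Big(\mathbf E\max_{\mathcal G}\|Z_\beta\|^q\Big)^{1/q}\le C\rho^*\le CR_1(A)\le C\rho .$$
This proves (L.B.) and, with (5), also (U.B.). For $A=\{\beta\}$, the same chain shows that $\zeta_\beta\asymp\mathbf E\|Z_\beta\|$. Formula (2) follows. ∎

## 5 Proof of the corollaries

Here $A=\mathcal B(\gamma)$, so that $cm\le|\mathcal G|\le(m+1)^d$. Thus $s_*=1+\ln|\mathcal G|$ is of order $\ell$. Cells of cost at most $s_*$ have diameter at most $\varepsilon^c$.

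**Corollary 1.** We have $\omega_\beta(s)\le\psi s^\vartheta\|\mathbf 1\|$, so $\Gamma\le C\eta\|\mathbf 1\|$. The result follows from (2) and (4).

**Two bounds for $L_p(\mu)$.** For every $x$,
$$\mathbf EZ_\beta(x)^p\le\psi^p\sum_j\lambda_j^{p\vartheta}e^{-\lambda_j}\le C\psi^p .$$
With (4), this gives $\mathbf E\|Z_\beta\|\asymp\psi$ and $R\asymp\psi+\Gamma$. Put $\alpha=\min(\vartheta,1/p)$.

Suppose first that every $\beta$-cell of cost at most $s$ has mass at most $w$. For disjoint cells of total cost at most $s$, the sum $\sum\mu(Q)\lambda_Q^{p\vartheta}$ is at most $ws^{p\vartheta}$ if $p\vartheta\ge1$. By Jensen's inequality it is at most $(ws)^{p\vartheta}$ if $p\vartheta\le1$. Thus
$$\omega_\beta(s)\le\psi s^\vartheta w^\alpha.\tag{11}$$

Suppose next that, at each level, $\mu$ is carried by at most $2^dn$ $\beta$-cells. We use two families. One is the heaviest cell at the highest level with $\lambda_j\le s$. The other, when $n\le s$, consists of the $n$ heaviest cells at the highest level with $\lambda_j\le s/n$. Their masses are at least $2^{-d}/n$ and $2^{-d}$. Hence, for $1\le s\le s_*$,
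$$\psi+\omega_\beta(s)\ge c\,\psi s^\vartheta n^{-\alpha}.\tag{12}$$

**Corollary 2.** Apply (12) with $G=\mathcal G$ and $s=s_*$. For separated points with equal weights, apply (11) with $w=1/n$.

**Corollary 3.** Write $|U|=2^{-m-D}$. We must show that $R\asymp\psi\big(\ln(e+\min(D_+,m))\big)^\vartheta$.

For the lower bound we may assume $D>0$. Consider the vectors $\beta$ with
$$(m\gamma/\beta_i)_i=(m/d+x,\ m/d-x,\ m/d,\dots,m/d),$$
where $x$ is an integer and $0\le x\le\min(D/d,cm)$. They belong to $\mathcal B(\gamma)$ for small $c$, since $d\gamma<\min b_i$. We may choose $\mathcal G$ to contain them. All their cells have sides at least as long as the side of $U$. So (12) applies with $n=1$, and we take these vectors as $G$.

For the upper bound, put $t(\beta)=\max_im\gamma/\beta_i-m/d$. At most $(2dt+1)^d$ points of $\mathcal G$ have $t(\beta)\le t$. A set $G$ of size $N$ therefore contains a $\beta$ with $t(\beta)\ge(N^{1/d}-1)/(2d)$. For this $\beta$ and $s=1+\ln N$, inequality (11) holds with
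$$w=\min\big(1,\ 2s\,2^{D/d-t(\beta)}\big).$$
If $N^{1/d}\le4D_++2$, then $s\le C\ln(e+\min(D_+,m))$, which is enough. Otherwise $t(\beta)-D/d\ge N^{1/d}/(4d)$, and $\omega_\beta(s)\le C\psi$.

**Corollary 4.** An atom at $t$ gives $\|u\|\ge c|u(t)|$, so $R\asymp\eta$ by Corollaries 1 and 2. If $\mu$ has no atom, then (11) holds at $s=s_*$ with $w\to0$. Under the mass condition it holds with $w\le C\ell^{-\kappa}$, and $\kappa\alpha=\vartheta$ when $\kappa=\max(1,p\vartheta)$.

For smaller $\kappa$, take the uniform Cantor measure on a segment whose generation $i$ has $2^i$ intervals of length $r_i$. Choose $\ln\ln(1/r_i)=2^{i/\kappa}$ for all large $i$. A ball of radius $r\in[r_{i+1},r_i]$ meets at most four intervals of generation $i$, so the mass condition holds.

Let $i$ be the first integer with $2^{i/\kappa}\ge2\ell$. Then $r_i$ is smaller than the sides of all cells, and (12) applies with $n=2^i\asymp\ell^\kappa$. Hence $R/\psi\ge c\,\ell^{\vartheta-\kappa\alpha}\to\infty$. ∎

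## A Proof of Lemma 1

Call a $(\beta,\beta')$-cell *marked* if it belongs to $\mathcal N_\iota$. Let $n_S$ be the number of $\beta$-cells of the same level that make up $S$. By (1) and the choice of $K$,
$$\mathbf P(S\text{ is marked})\le\exp\Big(-\frac{(K-1)^2a_S^2|S|}{2\varepsilon^2}\Big)\le e^{-2\lambda_Sn_S}.$$

The event $\mathcal E=\{\|[\mathcal N_\iota]\|>x\}$ occurs exactly when some family of *disjoint* marked cells has a step function of seminorm larger than $x$. Call such a family a witness.

We replace the marks one at a time, from the highest level to the lowest, by independent marks of probability $e^{-2\lambda_Sn_S}$. We show that no replacement decreases $\mathbf P(\mathcal E)$.

When the turn of $S$ comes, condition on the marks already replaced and on the noise outside $S$. Only the marks of $S$ and of its descendants remain random. Let $M$ be the event that $S$ is marked, and $B$ the event that some witness does not use $S$. A witness that uses $S$ uses none of its descendants. So, according to the values on which we have conditioned, either $\mathcal E=B$ or $\mathcal E=B\cup M$.

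In the first case the replacement changes nothing. In the second, $B$ and $M$ are increasing events in the Gaussian variables $\pm\int e_{S',\nu}\,dW$, $S'\subset S$. These variables have nonnegative covariances. By Pitt's theorem [10], increasing events in such a Gaussian vector are positively correlated. Thus
$$\mathbf P(B\cup M)\le1-\mathbf P(B^c)\mathbf P(M^c),$$
and the right side is at most the probability after replacement.

At the end, all marks are independent. Take two independent copies of the family that defines $Z_\beta$. We can realize the mark of $S$ as the event that all its $n_S$ constituent $\beta$-cells belong to both copies. The resulting step function lies below both copies of $Z_\beta$. Hence $\mathbf P(\mathcal E)\le P_\beta(x)^2$. By symmetry $\mathbf P(\mathcal E)\le P_{\beta'}(x)^2$, and the lemma follows. ∎

## B Proof of Lemma 2

**Step 1.** Let $\lambda(\mathcal F)\le2s$ with $s\ge1$. The cells of cost at most $s$ can be packed greedily into four families of cost at most $s$. At most one cell remains. Its level $j$ is positive, and it is the union of at most $2^d$ cells of level $j-1$, each of cost at most $s$. Therefore
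$$\omega_\beta(2s)\le(4+2^{d+\gamma})\,\omega_\beta(s).$$
By iteration, $\omega_\beta(ts)\le Ct^C\omega_\beta(s)$ for $t\ge1$.

**Step 2.** Attach independent standard Gaussian vectors $g_Q\in\mathbb R^2$ to the $\beta$-cells. We may take $Z_\beta=[\{Q:|g_Q|^2>2\lambda_Q\}]$. By Markov's inequality, the set
$$\mathcal K=\big\{g:\ \|[\{Q:|g_Q|^2>\lambda_Q/2\}]\|\le2\zeta_\beta\big\}$$
has probability at least $1/2$. By the Gaussian isoperimetric inequality [3], with probability at least $1-e^{-s}$ we can write $g=g^0+u$ with $g^0\in\mathcal K$ and $|u|^2\le2s$.

If $|g_Q|^2>2\lambda_Q$, then $|g^0_Q|^2>\lambda_Q/2$ or $|u_Q|^2>\lambda_Q/2$. The cells of the second kind have total cost at most $4s$. Hence
$$\mathbf P\big(\|Z_\beta\|>2\zeta_\beta+\omega_\beta(4s)\big)\le e^{-s}.\tag{13}$$

**Step 3.** We can enumerate $\mathcal G$ as $\beta^1,\beta^2,\dots$ so that $\omega_{\beta^i}(1+\ln i)\le\Gamma$ for every $i$. To do so, choose the last element by applying the definition of $\Gamma$ to $G=\mathcal G$, remove it, and repeat.

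Apply (13) to $\beta^i$ with $s=2\ln i+t$, use Step 1, and sum over $i$. For all $t\ge0$ we obtain
$$\mathbf P\Big(\max_{\mathcal G}\|Z_\beta\|>2\max_{\mathcal G}\zeta_\beta+C(1+t)^C\Gamma\Big)\le2e^{-t}.$$
Integration in $t$ gives the moment bound. ∎

## C Proof of Lemma 3

Let $Q$ have level $j$, let $Q'$ have level $j'>j$, and suppose that $Q^*$ meets $Q'^*$. Let $Q''$ be the cell of level $j'$ that contains $Q$. Then $Q^*\subset Q''^*$, so $Q''^*$ meets $Q'^*$. Thus $Q''=Q'+\sigma$ for some $\sigma\in\{-2,\dots,2\}^d$. This proves the second assertion.

Now let $Q\in\mathcal F$ have colour $\chi$ and not belong to $\mathcal F^\chi$. There is then such a $Q'\in\mathcal F$ with $j'\ge j+J$, and
$$a_Q\mathbf 1_Q\le2^{-\gamma J}a_{Q''}\mathbf 1_{Q''}\le2^{-\gamma J}[\mathcal F+\sigma].$$
Every other cell of $\mathcal F$ belongs to one of the families $\mathcal F^\chi$. The first assertion follows. ∎
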